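# Learning Imperfect Information Extensive-form Games with a $k^{-1/2}$ Last-iterate Rate and Linear Size Dependence under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-player zero-sum imperfect information extensive-form games (IIEFGs) with perfect recall, in which each player sees only her own trajectory. Zhao et al. (2025) proved that the policies played in episode $k$ can have Nash equilibrium (NE) gap $\widetilde{\mathcal O}(k^{-1/8})$, and Fiegel et al. (2026) improved this to $\widetilde{\mathcal O}(k^{-1/4})$. We give an algorithm whose gap is $\widetilde{\mathcal O}(H(XA+YB)/\sqrt k)$ in all episodes simultaneously, with high probability. Here $H$ is the horizon, $X,Y$ count information sets and $A,B$ count actions. The exponent of $k$ is optimal. The players do not observe each other's actions and have no shared randomness or side channel. They do follow a common protocol, in which bits are encoded in near-equilibrium policies.

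## 1 Introduction

IIEFGs model sequential play with hidden information, as in poker. When such a game is learned from sampled trajectories, the *average* policies of suitable no-regret learners approach an NE at rate $k^{-1/2}$. The policies actually played may remain exploitable. *Last-iterate convergence* asks for a guarantee on these policies, so all exploration must take place near equilibrium.

Zhao et al. (2025) gave the first finite-time guarantee of this kind under bandit feedback. Their Theorem 5.1 (we follow the review version) bounds the gap, for large $k$, by
$$\widetilde{\mathcal O}\Big((X+Y)\big[(XA+YB)^{1/2}+(X+Y)^{1/4}H\big]k^{-1/8}\Big).$$
They also give a lower bound of $\Omega(\sqrt{(XA+YB)/k})$. The best later rate for IIEFGs known to us is the $\widetilde{\mathcal O}(k^{-1/4})$ of Fiegel et al. (2026). This leaves the following question:

*Can the played policies converge at rate $k^{-1/2}$, with a mild dependence on the size of the game?*

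We show that they can. Our contributions are as follows.

- We prove the anytime high-probability rate $\widetilde{\mathcal O}(H(XA+YB)/\sqrt k)$. For matrix games with hidden opponent actions, this is $\widetilde{\mathcal O}((A+B)/\sqrt k)$.
- At each accuracy $\varepsilon$, the players can either improve independently or exchange a bit every $\widetilde{\mathcal O}(\varepsilon^{-2})$ episodes while staying near equilibrium. The cost of a bit depends only logarithmically on the size of the game.
- We give a solver that halves the gap in $\widetilde{\mathcal O}((XA+YB)^2/\varepsilon^2)$ episodes. It learns only a coarse model of the game, and corrects it along about $\sqrt{XA+YB}$ adaptively chosen directions.

## 2 Related Works

### 2.1 Partially Observable Markov Games (POMGs)

Kozuno et al. (2021), Bai et al. (2022) and Fiegel et al. (2023) study tree-structured POMGs with bandit feedback. The last two obtain the optimal dependence on $XA+YB$ and $k$ for averaged policies. We use the same model.

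### 2.2 Last-iterate Convergence Learning in Games

For matrix games with bandit feedback, Cai et al. (2023; 2025) obtained the rates $k^{-1/8}$ and $k^{-1/5}$. Fiegel et al. (2026) reached $k^{-1/4}$ with a log-barrier, in both matrix games and IIEFGs. For $d\times d$ matrix games with *observed* opponent actions, Hait et al. (2026) obtained $\widetilde{\mathcal O}(d^2/\sqrt k)$ and Zhang (2026) obtained $\widetilde{\mathcal O}(\sqrt{d/k})$. Remark 5.4 discusses the lower bound of Fiegel et al. (2025).

Several of our tools are borrowed:

- Log-barrier exploration appears in Fiegel et al. (2026) and Hait et al. (2026). Phases that retain a baseline appear in Zhang (2026).
- Cai et al. (2025) use linearity to recover feedback for a policy that is not played. Zhao et al. (2025) use a weighted negentropy.
- Signalling through play is familiar from multi-player bandits (Boursier & Perchet, 2019).
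- Our second solver uses the smoothing function of Chen & Harker (1993), the Douglas–Rachford residual (Lions & Mercier, 1979) and the reflected step of Malitsky & Tam (2020). It treats a model implicitly, as in optimization under similarity (Kovalev et al., 2022).

## 3 Preliminaries

**Partially Observable Markov Games.** The game has horizon $H$, a tree structure, perfect recall and rewards $r_h\in[0,1]$. Player 1, the max-player, has $X$ infosets and $A$ actions. Player 2 has $Y$ infosets and $B$ actions. In episode $k$ they use policies $\mu^k$ and $\nu^k$.

**Sequence-form Representations.** A profile is a vector $z=(\mu,\nu)$ in $\mathcal P=\Pi_{\max}\times\Pi_{\min}\subset[0,1]^{XA+YB}$. This set is the intersection of the nonnegative orthant with an affine subspace, and each coordinate equals $1$ at some point of it. There is a nonnegative matrix $M$, supported on the infoset-action pairs of step $H$, such that
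$$\mathbb E\Big[\Big(1-\tfrac1H\textstyle\sum_hr_h\Big)\mathbb I\{\text{the players' last pairs are }i,i'\}\Big]=\mu_iM_{ii'}\nu_{i'} .$$
Put $F(z)=(M\nu,-M^\top\mu)$ and $\Phi(z,q)=-\langle F(z),q\rangle$. The form $\Phi$ is bilinear and antisymmetric.

**Learning Objective.** The NE gap is
$$\mathrm{NEGap}(z)=H\max_{q\in\mathcal P}\Phi(z,q).$$
It is the sum of a nonnegative convex function of $\mu$ and one of $\nu$.

**Information Available to the Players.** Each player knows her own infoset tree, observes her own infosets, actions and rewards, and has private coins. Both are given a confidence $\delta\in(0,1)$ and an integer $n\ge XA+YB$.

After an episode, each player tosses a private coin with mean $1-\frac1H\sum_hr_h$. On heads she *records* her last infoset-action pair. Let $\hat\ell_i=\pm\mathbb I\{i\text{ is recorded}\}/z_i$, with the plus sign for player 1. This vector has at most two nonzero entries. For $z,q\in\mathcal P$ with $z>0$,
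$$\mathbb E\hat\ell=F(z),\qquad \mathbb E\hat\ell_i^2=|F_i(z)|/z_i,\qquad\langle|F(z)|,q\rangle\le2.\tag{1}$$

**Additional Notations.** Products, quotients, roots and inequalities of vectors are coordinatewise. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $D_\psi$ is the Bregman divergence of $\psi$. Phase $j\ge1$ uses
$$\varepsilon=2^{-j},\qquad\tau=\varepsilon/n,\qquad L=\lceil C_0(j+\log(n/\delta))\rceil .$$
Constants in $O(\cdot)$ are universal and independent of $C_0$, which is chosen last and sufficiently large. A profile is *safe* if its NE gap is $O(H\varepsilon)$.

## 4 Algorithm

### 4.1 Anchors and Local Measurements

For positive weights $m$, let $\beta^m_z(q)=\frac1n\sum_im_iq_i/z_i$. We write $\beta_z$ when all weights are $1$. Each phase starts from an *anchor*, meaning a profile $z_0=(\mu_0,\nu_0)>0$ such that
$$\sigma(q):=9\varepsilon-\Phi(z_0,q)\ \ge\ \varepsilon\big(1+\beta_{z_0}(q)\big)\qquad\forall q\in\mathcal P.\tag{2}$$
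An anchor is safe, and any deviation that it rarely samples has a large slack $\sigma$.

To *measure* $z\ge z_0/2$ with accuracy $\alpha\le1$, the players play $z$ for $\lceil2nL/\alpha^2\rceil$ episodes and average $\hat\ell$. The *reference estimate* $g$ is a measurement of $z_0$ with accuracy $\varepsilon/L^2$. Using a subscript $p$ for the block of player $p$, define for $r\ge1$
$$\mathcal U_p(r)=\{q_p-z_{0,p}:q\in\mathcal P,\ \langle g_p,q_p-z_{0,p}\rangle\le r\varepsilon\},\qquad[y]_p=\max_{u\in\mathcal U_p(1)}|\langle y,u\rangle|.$$
Let $\mathcal U(r)=\mathcal U_1(r)\times\mathcal U_2(r)$. To estimate $F(z)-F(z_0)$ *within* $\alpha$, the players measure both profiles with accuracy $\alpha/L$ and subtract.

**Algorithm 1** (each player executes her own part)

1. Let $z_0$ maximize $\sum_i\log z_i$ over $\mathcal P$. Set the mode to *independent*.
2. For phases $j=1,2,\dots$:
   - Take a reference estimate. Run Algorithm 2, then run it with the roles exchanged.
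   - Form the extended game of Section 4.2.
   - Compute $\bar z$ by Algorithm 3 in independent mode, or by Algorithm 4 in *linked* mode.
   - Put $z^+=0.9\bar z+0.1z_0$. The profile it represents is the next anchor.
   - The next mode is linked if both runs of Algorithm 2 succeeded, and independent otherwise.

Ties are broken by fixed rules. A player who cannot execute an instruction plays uniformly from then on. This happens only on the failure event.

### 4.2 Detecting Interaction and Signalling through Play

**Algorithm 2** (player 2 probes, player 1 listens)

1. Put $\alpha=\varepsilon/20$. Player 2 picks $u^1,\dots,u^{2n}\in\mathcal U_2(1)$ as in Lemma E.2.
2. For $\lambda=\varepsilon/8,\varepsilon/4,\dots,1/2$:
   - For each $s$, player 1 uses the profile $(\mu_0,\nu_0+\lambda u^s)$ to estimate $\lambda Mu^s$ within $\alpha$. Call the estimate $y^s$.
   - If possible, she fixes $s$ and $u\in\mathcal U_1(1)$ with $|\langle y^s,u\rangle|\ge2\alpha$. Otherwise she sets $s=0$.
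   - She spells $s$ in $\lceil\log_2(2n+1)\rceil$ bits, playing $\mu_0+\lambda u/\sqrt{2n}$ for 1 and $\mu_0$ for 0.
   - For each bit, player 2 plays $\nu_0$ and estimates the change in her block of $F$ within $\alpha/(3\sqrt{2n})$. She reads 1 if her estimate $y$ has $[y]_2>\alpha/(2\sqrt{2n})$.
   - If $s\ne0$, stop with *success*. Player 1 keeps the *test* $\mu^\circ=\mu_0+u$, and player 2 keeps the *beacon* $\nu^\bullet=\nu_0+\lambda u^s$.
3. If there was no success, set $\mu^\circ=\mu_0$.

These bits are expensive, because the test may rely on rarely played actions. To make later bits cheap, we treat each test as a new action with a large barrier weight.

**The extended game.** Player 1's strategies become $((1-\vartheta)\mu,\vartheta)$ with $\vartheta\in[0,1]$. Such a strategy *represents* the policy $\mu'=(1-\vartheta)\mu+\vartheta\mu^\circ$. She plays $\mu'$, and afterwards relabels a recorded pair $i$ as the new coordinate with probability $\vartheta\mu^\circ_i/\mu'_i$. Player 2 does the same with her own test.

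The extended game has at most $2n$ coordinates and a nonnegative loss matrix. It satisfies (1) and the stated properties of $\mathcal P$. We keep the same notation for it; $\Phi$ and $\sigma$ depend only on the profiles represented. The anchor is represented with $\vartheta=1/(22n)$ for both players. We set $m_i=n$ on the two new coordinates and $m_i=1$ elsewhere, so that $\sum_im_i\le3n$.

### 4.3 Two Solvers

A point $\bar z$ in the affine hull of the extended $\mathcal P$ is a *candidate* if, for some vector $z'>0$,
$$\bar z\ge z'-O(1/L)z_0,\qquad\Phi(\bar z,q)+\varepsilon\beta^m_{z'}(q)\le3\varepsilon+O(\sigma(q)/L)\quad\forall q\in\mathcal P.\tag{3}$$
Algorithm 3 (Appendix B) finds a candidate without messages. It requires that, for a universal constant $C_1$,
$$|\Phi(q-z_0,q'-z_0)|\le C_1\sqrt n\,\sigma(q)\sigma(q')/\varepsilon\qquad\forall q,q'\in\mathcal P.\tag{4}$$
Algorithm 4 (Appendix C) finds a candidate in any game. It exchanges $\widetilde{\mathcal O}(n^2)$ bits, using the tests and beacons of the previous phase.

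## 5 Analysis

### 5.1 Upper Bound of Last-iterate Convergence

**Theorem 5.1.** *There is a universal constant $C$ with the following property. If both players run Algorithm 1, then with probability at least $1-\delta$, simultaneously for all $k\ge1$,*
$$\mathrm{NEGap}(\mu^k,\nu^k)\le\frac{C\,H\,n\,\log^8(nk/\delta)}{\sqrt k}.$$
*For $n=O(XA+YB)$, the rate is $\widetilde{\mathcal O}(H(XA+YB)/\sqrt k)$.*

**Remark 5.2.** Take $n=XA+YB$ and ignore logarithms. Since $H\le X$, the bound of Zhao et al. is below the trivial value $H$ only if $\sqrt n\,k^{-1/8}\le1$. Throughout that range, ours is smaller by a factor of at least $k^{1/4}$.

**Remark 5.3.** Each policy depends only on its owner's observations and private coins. Unlike the algorithm of Zhao et al., however, ours needs a common size bound and confidence level, and it signals through play. We claim neither computational efficiency nor a guarantee against an opponent who leaves the protocol.

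**Proof Sketch of Theorem 5.1.** The complete proof is in Appendices A–D. We show that each phase is safe and lasts $\widetilde{\mathcal O}(n^2/\varepsilon^2)$ episodes.

If a run of Algorithm 2 finds nothing, then (4) holds in the next phase. Every near-best response can then be mixed in with weight about $n^{-1/2}$, and mirror descent suffices.

Suppose both runs succeed. The heavy barrier weight forces each test either to have constant probability or to lose heavily against the opponent's new policy. Both outcomes give a cheap channel.

With a channel, the players learn a local resolvent of the game to entrywise accuracy about $n^{-1/2}$. The iterates range over an $\ell_1$ ball of radius about $n$, so the model alone errs by about $\sqrt n$. We remove this error in $\sqrt n$ reflected steps, each costing $\widetilde{\mathcal O}(n^{3/2}/\varepsilon^2)$ episodes on average.

### 5.2 Comparison with Lower Bounds

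By the lower bound of Zhao et al., the exponent $1/2$ cannot be improved. Theorem 5.1 exceeds that bound by a factor $\widetilde{\mathcal O}(H\sqrt{XA+YB})$.

**Remark 5.4.** Fiegel et al. (2025) state an $\Omega(k^{-1/(2+p)})$ lower bound on the $L^p$ norm of the gap, for $p\in(0,2]$. A guarantee at fixed confidence does not control that norm, so the two statements are compatible. Their argument also compares a player's observations in two games at the same opponent policy. Our players learn from the opponent's *choice* of policy, a possibility that those authors note is not formally excluded.

## 6 Conclusion

The played policies in IIEFGs can converge at rate $k^{-1/2}$ under bandit feedback, with linear dependence on $XA+YB$. It would be interesting to obtain this rate with efficient updates that also have low regret against arbitrary opponents.

## References

- N. Ailon, B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.
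- Y. Bai, C. Jin, S. Mei, T. Yu. Near-optimal learning of extensive-form games with imperfect information. *ICML*, 2022.
- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.
- E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*, 2023.
- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. 2025.
- B. Chen, P. Harker. A non-interior-point continuation method for linear complementarity problems. *SIAM J. Matrix Anal. Appl.*, 1993.
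- C. Fiegel et al. Adapting to game trees in zero-sum imperfect information games. *ICML*, 2023.
- C. Fiegel et al. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.
- C. Fiegel et al. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- S. Hait, P. Li, H. Luo, M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
- D. Kovalev et al. Optimal gradient sliding and its application to distributed optimization under similarity. *NeurIPS*, 2022.
- T. Kozuno, P. Ménard, R. Munos, M. Valko. Learning in two-player zero-sum partially observable Markov games with perfect recall. *NeurIPS*, 2021.
- P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.
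- Y. Malitsky, M. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.*, 2020.
- J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.
- C. Zhao, Y. Cheng, J. Dong, B. Wang, S. Li. Learning imperfect information extensive-form games with last-iterate convergence under bandit feedback. *ICML*, 2025.

## A Anchors, Detection and the Channel

**Convention.** Every concentration bound below fails with probability $O(ne^{-L})$, and a phase uses $\mathrm{poly}(n,L)$ of them. All martingales are stopped at the first failure, so a variance bound may rely on earlier conclusions. For large $C_0$, the first failure occurs in phase $j$ with probability at most $\delta2^{-j}$. All statements refer to the event that there is no failure.

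We call $z_0$ a *weak anchor* if $\varepsilon(1+\beta_{z_0}(q))\le O(1)\sigma(q)$ for all $q\in\mathcal P$.

**Lemma A.1.** *Let $z_0$ be a weak anchor and let $q\in\mathcal P$.*

1. *A measurement of $z$ with accuracy $\alpha$ has coordinatewise error at most $\alpha(|F(z)|+1/(nz_0))$. In particular, $\langle|g-F(z_0)|,q\rangle\le\sigma(q)/L$.*
2. *If $u\in\mathcal U(r)$, then $\sigma(z_0+u)\le12r\varepsilon$. An estimate within $\alpha$ has error at most $\alpha$ in $[\cdot]_p$.*
3. *$\min\{1,r\varepsilon/(2\sigma(q))\}\,(q-z_0)\in\mathcal U(r)$.*
4. *Let $u\in\mathcal U(r)$ and $0\le\lambda\le1/r$. If $\lambda|\Phi(u,q'-z_0)|\le\sigma(q')$ for all $q'\in\mathcal P$, then $z_0+\lambda u$ is safe.*

*Proof.* (1) Apply Lemma E.1 with $\theta=\alpha$ to the recording indicators of coordinate $i$. Their average errs by at most $\alpha z_i|F_i(z)|+\alpha/(2n)$. Divide by $z_i\ge z_{0,i}/2$. Paired with $q$, the error is at most $\alpha(2+\beta_{z_0}(q))=O(\alpha\sigma(q)/\varepsilon)$.

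(2) For $q=z_0+u$ we have
$$\sigma(q)-9\varepsilon=\langle F(z_0),u\rangle\le2r\varepsilon+(\sigma(q)+9\varepsilon)/L.$$
This gives the first claim. The second follows by pairing the errors in part 1 with $q$ and with $z_0$.

(3) For $q=(\mu,\nu)$ we have $\langle M\nu_0,\mu-\mu_0\rangle=\sigma(q)-\sigma(\mu_0,\nu)\le\sigma(q)$. Part 1 then gives $\langle g_1,\mu-\mu_0\rangle\le2\sigma(q)$. The same holds for player 2.

(4) By antisymmetry,
$$\Phi(z_0+\lambda u,q')=9\varepsilon-\sigma(q')+\lambda\Phi(u,q'-z_0)+\lambda(\sigma(z_0+u)-9\varepsilon)\le21\varepsilon.\qquad\square$$

By part 2 and (2), a test satisfies $\mu^\circ\le11n\mu_0$. Hence $\mu_0-\mu^\circ/(22n)\ge\mu_0/2$, and the extended anchor is well defined. Its value of $\beta$ is at most twice the original value plus $44$, so it is a weak anchor.

**Lemma A.2** (Detection)**.** *Algorithm 2 is safe, lasts $O(n^2L^5/\varepsilon^2)$ episodes, and both players learn its outcome. On success,*
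$$|(\mu^\circ-\mu_0)^\top M(\nu^\bullet-\nu_0)|\ge\varepsilon/20.$$
*Otherwise (4) holds with constant $4$.*

*Proof.* Let $\Gamma$ be the maximum of $|u^\top Mu'|$ over $u\in\mathcal U_1(1)$ and $u'\in\mathcal U_2(1)$. Then $\Gamma\le2$, and Lemma E.2 gives $\Gamma\le\sqrt{2n}\max_s[Mu^s]_1$.

On entering the iteration with parameter $\lambda$, we have $\lambda[Mu^s]_1\le6\alpha$ for all $s$. Initially this follows from $\Gamma\le2$. Later it holds because all estimates at $\lambda/2$ were below $2\alpha$.

Consequently each probe, and each bit, changes the opponent's block of $F$ by at most $6\alpha\le\varepsilon/2$ in her seminorm. Parts 3 and 4 of Lemma A.1 give safety.

If $s\neq0$, then $\lambda|u^\top Mu^s|\ge\alpha$, which is the claim on success. A bit 1 therefore has signal at least $\alpha/\sqrt{2n}$, while a bit 0 has none. All bits are read correctly.

If nothing is found at $\lambda=1/2$, then $\Gamma\le6\alpha\sqrt{2n}\le\varepsilon\sqrt n/2$. Lemma A.1(3) gives $|\Phi(q-z_0,q'-z_0)|\le8\Gamma\sigma(q)\sigma(q')/\varepsilon^2$, which proves (4). $\square$

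**Lemma A.3** (Next anchor)**.** *If $\bar z$ is a candidate, then $z^+\in\mathcal P$ and*
$$\Phi(z^+,q)+\tfrac\varepsilon2\beta^m_{z^+}(q)+\tfrac1{20}\sigma(q)\le4\varepsilon\qquad\forall q\in\mathcal P.\tag{5}$$
*The profile represented by $z^+$ is an anchor for $\varepsilon/2$. If (4) holds at $z_0$ with constant $4$, it holds at the new anchor with a universal constant $C_1$.*

*Proof.* By (3), $z^+\ge0.9z'>0$ and
$$\Phi(z^+,q)+0.81\varepsilon\beta^m_{z^+}(q)\le3.6\varepsilon-0.1\sigma(q)+O(\sigma(q)/L).$$
This gives (5). Now take $q$ with zero new coordinates. The represented profile dominates the old coordinates of $z^+$, so (2) holds for $\varepsilon/2$.

By (5), the new slack is at least $\sigma/20$. Also $\sigma(z^+)=9\varepsilon+\Phi(z^+,z_0)\le13\varepsilon\le13\sigma(q)$. Write $q-z^+=(q-z_0)-(z^+-z_0)$, do the same for $q'$, and expand $\Phi$. The last claim follows. $\square$

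**Lemma A.4** (Channel)**.** *Suppose both runs of Algorithm 2 succeed and (5) holds. Then in the next phase either player can safely send a bit in $O(L^3/\varepsilon^2)$ episodes.*

*Proof.* Let player 2 send. Let $(\mu^+,\nu^+)$ be the profile represented by $z^+$, and let $\vartheta$ be player 1's new coordinate in $z^+$. A bit takes three blocks of $\lceil2L^3/\varepsilon^2\rceil$ episodes, with the $L$ of the phase in which it is sent.

Player 2 plays $(\nu_0,\nu_0,\nu_0)$ for 0 and $(\nu_0,\nu^\bullet,\nu^+)$ for 1. Player 1 plays $(\mu_0+\mu^+)/2$. These profiles are safe because the gap is a sum of nonnegative convex functions of the two policies.

Player 1's policy dominates $\mu_0/2$ and $\vartheta\mu^\circ/2$. By importance weighting and Hoeffding's inequality, she estimates $\mu_0^\top M\nu$ and $\mu^{\circ\top}M\nu$ in each block with error at most $\varepsilon/(L\vartheta)$.

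If $\vartheta>1/64$, Lemma A.2 lets her decode from the first two blocks. Otherwise apply (5) with $q$ consisting of her new action and $\nu_0$:
$$\mu^{\circ\top}M\nu^+\ge\mu^{+\top}M\nu_0+\frac{\varepsilon}{2\vartheta}-4\varepsilon .$$
Moreover $(\mu^\circ-\mu^+)^\top M\nu_0=\sigma(\mu^\circ,\nu_0)-\sigma(\mu^+,\nu_0)\le12\varepsilon$. Therefore
$$\mu^{\circ\top}M(\nu^+-\nu_0)\ge\frac{\varepsilon}{2\vartheta}-16\varepsilon\ge\frac{\varepsilon}{4\vartheta},$$
and she decodes from the first and third blocks. $\square$

## B The Independent Solver

Appendices B and C work in the extended game, starting from its weak anchor $z_0$.

**Algorithm 3**

1. Take a reference estimate. Put $q_1=z_0$ and
$$\lambda=\frac1{L^2\sqrt n},\quad\eta=\frac{\lambda^2\varepsilon}{nL},\quad N=\Big\lceil\frac{nL^4}{\lambda^2\varepsilon^2}\Big\rceil,\quad\psi(q)=\sum_i\frac{q_i\log q_i}{nz_{0,i}}.$$
2. For $t=1,\dots,N$, play one episode of $z_0$ and one of $z_0+\lambda(q_t-z_0)$, obtaining $\hat\ell$ and $\hat\ell'$. Put $y_t=\hat\ell+(\hat\ell'-\hat\ell)/\lambda$ and
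$$q_{t+1}=\arg\min_{q\in z_0+\mathcal U(L)}\ \langle y_t,q\rangle-\tau\sum_im_i\log q_i+D_\psi(q,q_t)/\eta .$$
3. Return $\bar z=\frac1N\sum_tq_{t+1}$.

The update separates across the two players.

**Proposition B.1.** *Under (4), Algorithm 3 is safe and returns a candidate in $O(n^2L^8/\varepsilon^2)$ episodes.*

*Proof.* We have $\sigma(q_t)\le12L\varepsilon$, so $q_t\le O(nL)z_0$. Safety follows from (4) and Lemma A.1(4).

Let $q'_t$ be the average of the two profiles played at step $t$. By (1), conditionally on the past,
$$\mathbb Ey_t=F(q_t),\qquad|y_{t,i}|\le\frac3{\lambda z_{0,i}},\qquad\mathbb Ey_{t,i}^2=O\Big(\frac{|F_i(q_t')|}{\lambda^2z_{0,i}}\Big).$$
Fix $q\in z_0+\mathcal U(L)$. Note that $\eta nz_{0,i}|y_{t,i}|\le1$. First-order optimality and the inequality $e^{-x}-1+x\le x^2$ for $|x|\le1$ give
$$\langle y_t,q_t-q\rangle+\varepsilon\beta^m_{q_{t+1}}(q)-3\varepsilon\le\frac{D_\psi(q,q_t)-D_\psi(q,q_{t+1})}\eta+\eta n\sum_iz_{0,i}q_{t,i}y_{t,i}^2 .$$
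We average over $t$ and bound four terms, the last three by Lemma E.1.

- Since $D_\psi(q,z_0)=O(L^2)$, the divergences contribute $O(\varepsilon/L)$.
- The last term is $O(n\varepsilon)$ and has conditional mean $O(\varepsilon/L)$. Its average is $O(\varepsilon/L)$.
- The difference $\langle y_t-F(q_t),q_t\rangle$ is $O(nL/\lambda)$ and has conditional variance $O(nL/\lambda^2)$. Its average is $O(\varepsilon/L)$ in absolute value.
- For coordinate $i$ take $\theta=\lambda^2\varepsilon z_{0,i}/L$. The average of $y_{t,i}-F_i(q_t)$ has absolute value $O(\varepsilon/L)(|F_i(\bar q')|+1/(nz_{0,i}))$, where $\bar q'$ averages the $q_t'$. Paired with $q$, this is $O(\sigma(q)/L)$.

We have $\langle F(q_t),q_t-q\rangle=\Phi(q_t,q)$, and shifting $q_t$ to $q_{t+1}$ changes the average by at most $2/N$. Convexity of $\beta_z^m$ in $z$ now gives
$$\Upsilon(q):=\Phi(\bar z,q)+\varepsilon\beta^m_{\bar z}(q)-3\varepsilon\le O(\sigma(q)/L)\qquad\text{on }z_0+\mathcal U(L).$$
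The function $\Upsilon$ is affine, and $\Upsilon(z_0)\ge-12\varepsilon$. For any other $q\in\mathcal P$, Lemma A.1(3) shows that $\theta=L\varepsilon/(2\sigma(q))<1$ and that $z_0+\theta(q-z_0)$ lies in the domain. Hence $\theta\Upsilon(q)\le O(\varepsilon)$. This proves (3) with $z'=\bar z$. $\square$

## C The Linked Solver

### C.1 Common Coordinates

Taking $q_i=1$ in the weak anchor inequality gives $z_{0,i}=\Omega(\varepsilon/n)$. Divide each player's strategy set into cells according to the integers $\lfloor\log_{1+\varepsilon/L}z_i\rfloor$. Each player replaces her part of $z_0$ by a fixed representative of its cell. Since $M\ge0$, this changes $\sigma$ by $O(\varepsilon/L)$, which affects neither the weak anchor property nor (3).

The players take a reference estimate. They exchange their trees, cells and recording counts, using $O(nL)$ bits. They also exchange the counts of every later probe, so both perform the same computations from here on.

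Let $\mathcal T$ be the span of $\mathcal P-z_0$, and put $y=\varepsilon(|g|+1/(nz_0))$. By Lemma A.1(1), $y$ is within a factor $2$ of $\varepsilon(|F(z_0)|+1/(nz_0))$, and $\langle y,q\rangle=O(\sigma(q))$. For a small universal $c>0$, therefore,
$$\langle g-cy,q-z_0\rangle\ge-10\varepsilon\qquad\forall q\in\mathcal P.$$
Linear programming duality gives a vector $s_0\ge cy$ with $s_0-g\perp\mathcal T$ and $\langle s_0-cy,z_0\rangle\le10\varepsilon$. Define
$$v=\sqrt{z_0s_0/\tau},\qquad d=z_0/v,\qquad\tilde z=z/d,\qquad\pi(z)=nz_0|F(z)|/v^2 .$$
Thus $\tilde z_0=v$. The vector $\pi(z)$ describes the noise at $z$ and is used only in the analysis. The definitions and (1) give, for $q,q'\in\mathcal P$,
$$\begin{gathered}v_i=\Omega(1),\qquad\|v\|^2=O(n),\qquad\langle v,\tilde q\rangle=O(\sigma(q)/\tau),\\ \|\pi(z_0)\|_\infty=O(1),\qquad\langle\pi(q),\tilde q'\rangle=O(n),\qquad\|\pi(q)\|_1=O(n).\end{gathered}\tag{6}$$

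Let $\mathsf Z$ be the orthogonal projector onto $\mathcal T/d$. For $\theta\ge1$ put
$$\mathsf Su=(I-\mathsf Z)u+d\,F(d\,\mathsf Zu)/\tau,\qquad\mathsf K_\theta=\theta\mathsf Z+\mathsf S.$$
The players know $\mathsf Z$ but not $\mathsf S$. Antisymmetry gives $\langle\mathsf Zu,\mathsf Su\rangle=0$, so
$$\|\mathsf K_\theta u\|^2=\theta^2\|\mathsf Zu\|^2+\|\mathsf Su\|^2 .$$
Hence $\mathsf K_\theta$ is invertible, and $\mathsf Z\mathsf K_\theta^{-1}$ and $\mathsf S\mathsf K_\theta^{-1}$ have norm at most $1$. With $\mathsf J=\mathsf Z\mathsf K_1^{-1}$, the matrix $\mathsf U=2\mathsf J-I=(\mathsf Z-\mathsf S)\mathsf K_1^{-1}$ is orthogonal.

If $\tilde z=v+\mathsf Zu$, then $\Phi(z,q)=\langle F(z),z-q\rangle$ becomes
$$\Phi(z,q)=\tau\langle v+\mathsf Su-\chi,\ \tilde z-\tilde q\rangle,\qquad\chi=d(g-F(z_0))/\tau,\quad|\chi|\le v/L.\tag{7}$$

### C.2 Probes and Approximate Inverses

**Probe$(u;\lambda,\rho)$.** Play the profile with $\tilde z=v+\lambda\mathsf Zu$, and then $z_0$, for $\lceil n/(\lambda\varepsilon\rho)^2\rceil$ episodes each. If $\hat F$ and $\hat F_0$ are the two averages of $\hat\ell$, return $(I-\mathsf Z)u+d(\hat F-\hat F_0)/(\tau\lambda)$.

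A probe is *admissible* if $\lambda\mathsf Zu\ge-v/2$, $\lambda\mathsf Su\ge-v/2$ and $\lambda\langle v,\mathsf K_1u\rangle\le O(n)$.

**Lemma C.1.** *An admissible probe is safe and returns $\mathsf Su+\xi$. Here $\xi$ is a sum of martingale differences of norm $O(\lambda\rho^2)$, with total conditional covariance $\preceq O(\rho^2)\,\mathrm{diag}(1+\pi(z))$.*

*Proof.* We have $z\ge z_0/2$, so $z\in\mathcal P$. Since $v+\lambda\mathsf Su-\chi\ge0$, (7) gives
$$\Phi(z,q)\le\tau\big(\|v\|^2+\lambda\langle v,\mathsf K_1u\rangle+\langle v,\tilde z\rangle/L\big).$$
Admissibility implies $\langle v,\tilde z\rangle=O(n)$, so this is $O(\varepsilon)$.

The vector $d\hat\ell/\tau$ has at most two nonzero entries, each of size $O(n/\varepsilon)$. By (1), entry $i$ has second moment at most $2n\pi_i(z)/\varepsilon^2$. Averaging and dividing by $\lambda$ gives the noise bounds. $\square$

**Refine$(y;\mathsf P_1,\dots,\mathsf P_L;\lambda,\rho)$** approximately solves $\mathsf K_\theta u=y$. It starts from $u^{(0)}=0$, sets
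$$u^{(l)}=u^{(l-1)}+\mathsf P_l\big(y-\theta\mathsf Zu^{(l-1)}-\mathrm{Probe}(u^{(l-1)};\lambda,\rho)\big),$$
and returns $u^{(L)}$.

Write $\mathsf E_l=I-\mathsf K_\theta\mathsf P_l$ and $\mathsf E_{l:l'}=\mathsf E_l\cdots\mathsf E_{l'}$, with empty products equal to $I$. If $\xi_l$ is the noise of the $l$th probe, induction gives
$$e^{(l)}:=\mathsf K_\theta u^{(l)}-y=-\mathsf E_{l:1}y+\sum_{l'\le l}(\mathsf E_{l:l'}-\mathsf E_{l:l'+1})\xi_{l'}.\tag{8}$$

Put $\kappa=L^{-4}$, $\gamma=\kappa/\sqrt n$ and $\rho_0=L^{-6}$.

**Refresh$(\mathsf P)$.** Take a Hadamard matrix whose order $n'\in[2n,4n)$ is a power of two, and keep one column per coordinate. Multiply the columns by fresh random signs, as in Ailon & Chazelle (2009). Player 1 draws the signs and sends them. The rows $y_s$ satisfy $\frac1{n'}\sum_sy_sy_s^\top=I$. Compute $u_s=\mathrm{Refine}(y_s;\mathsf P,\dots,\mathsf P;1/L,\rho_0)$ for each $s$, and return $\mathsf P'=\frac1{n'}\sum_su_sy_s^\top$.

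**Lemma C.2.** *Suppose $\mathsf E=I-\mathsf K_\theta\mathsf P$ has norm at most $1/2$. Then all probes of Refresh are admissible, and $\mathsf E'=I-\mathsf K_\theta\mathsf P'$ has norm at most $1/8$. Moreover, $|x^\top\mathsf E'x'|\le\gamma$ for any $\mathrm{poly}(n,L)$ pairs of vectors of norm at most $1$ that are fixed before the call.*

*Proof.* We prove by induction over the probes that $\mathsf Zu^{(l)}$ and $\mathsf Su^{(l)}$ have entries $O(\sqrt L)$. This implies admissibility and $z\le2z_0$. Each noise then has covariance $\preceq O(\rho_0^2)I$.

Both vectors are images of $y_s+e^{(l)}$ under fixed matrices of norm at most $1$. By Hoeffding's inequality over the signs, the term $(I-\mathsf E^l)y_s$ contributes $O(\sqrt L)$ to each entry. The coefficient of $\xi_{l'}$ in (8) has norm $O(2^{l'-l})$. By Lemma E.1, the noise therefore contributes $O(L\rho_0)$. This completes the induction.

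By (8), $\mathsf E'-\mathsf E^L$ is a sum of martingale differences of the form $\Xi y_s^\top/n'$. Each vector $\Xi$ has norm $O(\rho_0^2)$, and for each $s$ their covariances sum to at most $O(\rho_0^2)I$.

Since $\|y_s\|^2\le2n$ and $\sum_sy_sy_s^\top=n'I$, both matrix variances are $O(\rho_0^2)$. Lemma E.1 gives $\|\mathsf E'\|\le2^{-L}+O(L\rho_0)\le1/8$.

For fixed $x,x'$, the scalar variance is $O(\rho_0^2/n)$ and the increments are $O(\rho_0^2/\sqrt n)$. Thus $|x^\top\mathsf E'x'|\le2^{-L}+O(L\rho_0/\sqrt n)\le\gamma$. $\square$

**Building the model.** Start with $\theta=L/\tau$ and $\mathsf P=\mathsf Z/\theta+I-\mathsf Z$. The map $u\mapsto dF(du)$ has norm $O(1)$, because $M\ge0$, $d\le O(1)z_0$ and $\mu_0^\top M\nu_0\le1$. Hence $\|I-\mathsf K_\theta\mathsf P\|\le1/8$.

Repeatedly replace $\theta$ by $\max\{1,7\theta/8\}$ and refresh $\mathsf P$. Changing $\theta$ moves $\mathsf K_\theta\mathsf P$ by at most $\frac18\|\theta\mathsf Z\mathsf P\|\le\frac9{64}$, so Lemma C.2 applies each time. After $O(L)$ calls we reach $\theta=1$.

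Refresh $L$ more times, and call the outputs $\mathsf P_1,\dots,\mathsf P_L$. The rows of $\mathsf J$ and the columns of $\mathsf E_{l-1:l'}$ are fixed before $\mathsf P_l$ is computed. Lemma C.2 therefore shows that
$$\text{all entries of }\mathsf E_{l:l'}\text{ and }\mathsf J\mathsf E_{l:l'}\text{ have absolute value at most }\gamma\qquad(l'\le l).\tag{9}$$
The model is $\hat{\mathsf J}=\mathsf Z\mathsf P_1=\mathsf J-\mathsf J\mathsf E_1$. It is entrywise within $\gamma$ of $\mathsf J$.

### C.3 Correcting the Model

Define
$$\zeta(w)=\tfrac12\big(w+\sqrt{w^2+4m}\big),\qquad\phi(w)=\sqrt{w^2+4m}-2v,$$
$$R(w)=\zeta(w)-v-\mathsf J\phi(w)=\tfrac12\big(w-\mathsf U\phi(w)\big).$$
We view $\zeta(w)$ as a desired scaled profile and $\zeta(-w)$ as its desired slack. Their product is $m$ and their sum is $\phi(w)+2v$. The residual $R$ measures how far the game is from realizing this pair. Let $\hat R(w)=\zeta(w)-v-\hat{\mathsf J}\phi(w)$.

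Since $w-2R(w)=\mathsf U\phi(w)$ and $\mathsf U$ is orthogonal, we have two identities:
$$\langle R(w),w\rangle-\|R(w)\|^2=G(w):=\langle v,\phi(w)\rangle+\|v\|^2-\textstyle\sum_im_i,\tag{10}$$
$$\mathsf J^\top w=\zeta(w)-v+\mathsf U^\top R(w).\tag{11}$$
Note that $G\ge-O(n)$. We work on the compact convex set
$$\mathcal W=\{w:\|w\|_1\le nL,\ w\le\tilde q\text{ for some }q\in\mathcal P\}.$$
On this set $\|\phi(w)\|_1=O(nL)$, and $\zeta(w)\le\tilde q+\sqrt m$ for the corresponding $q$.

Let $\Psi(w)=4L\|w\|_{1+1/L}^2$. For $1<p\le2$, the function $\frac1{2(p-1)}\|\cdot\|_p^2$ is 1-strongly convex in $\ell_p$ (Ball et al., 1994). Since $\|w\|_1\le e\|w\|_{1+1/L}$, the function $\Psi$ is 1-strongly convex in $\ell_1$.

**Algorithm 4**

1. Carry out Section C.1 and build the model. Put $T=\lceil\sqrt n\rceil$ and $w_0=0$.
2. For $t=0,\dots,T$:
   - If $t\ge1$, choose $w_t\in\mathcal W$ such that, for all $w\in\mathcal W$,
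   $$\big\langle\hat R(w_t)+2c_{t-1}-c_{t-2}+4\gamma(\nabla\Psi(w_t)-\nabla\Psi(w_{t-1})),\ w_t-w\big\rangle\le0.\tag{12}$$
   - Put $\omega_t=\sqrt n+\|\hat R(w_t)\|_\infty$.
   - Compute $u_t=\mathrm{Refine}(\phi(w_t);\mathsf P_1,\dots,\mathsf P_L;1/(L\omega_t),\rho_0n^{1/4})$.
   - Put $R_t=\zeta(w_t)-v-\mathsf Zu_t$ and $c_t=R_t-\hat R(w_t)$, with $c_{-1}=c_0$.
3. Return $\bar z=d(v+\mathsf Z\bar u)$, where bars denote averages over $t=1,\dots,T$.

Inequality (12) has a solution by Brouwer's theorem, since its operator is continuous. Put $e_t=\mathsf K_1u_t-\phi(w_t)$. Then
$$R_t=R(w_t)-\mathsf Je_t,\qquad c_t=(\hat{\mathsf J}-\mathsf J)\phi(w_t)-\mathsf Je_t.$$

A probe may make a rarely reached infoset much more likely, which increases the noise there. The next lemma isolates that part of the error as $e''_t$.

**Lemma C.3.** *All probes in step 2 are admissible. Moreover $e_t=e_t'+e_t''$, where*
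$$\|\mathsf Je'_t\|_\infty\le\kappa n^{1/4},\qquad\|\bar e'\|_\infty\le\kappa,\qquad\Big|\sum_{t=1}^T\langle\mathsf Je_t',w_t\rangle\Big|\le\kappa nLT,\tag{13}$$
*and, for all $q\in\mathcal P$ and $w\in\mathcal W$,*
$$\|e''_t\|=O(\kappa\sqrt n),\quad\langle|e_t''|,\tilde q\rangle=O(\kappa n),\quad|\langle\mathsf Je_t'',w\rangle|\le O(\kappa)\big(n+\|R(w)\|^2\big).\tag{14}$$

*Proof.* Fix $q_t\in\mathcal P$ with $w_t\le\tilde q_t$, and let $\lambda=1/(L\omega_t)$. Since $\|R(w_t)-\hat R(w_t)\|_\infty=O(\gamma nL)\le\sqrt n$, we have
$$\|R(w_t)\|_\infty\le\omega_t\le2\sqrt n+\|R(w_t)\|.\tag{15}$$

*Admissibility.* We show by induction that each probe is admissible and has $z\le2z_0+\lambda q_t$. This is clear for $u^{(0)}=0$. For such a probe, $M\ge0$ gives $\pi(z)\le O(1)+\lambda\pi(q_t)$. By Lemma C.1, its noise has increments $O(\rho_0^2)$ and covariance at most
$$O(\rho_0^2)\,\mathrm{diag}\big(\sqrt n+\pi(q_t)\big).\tag{16}$$
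By (6), this matrix has norm $O(\rho_0^2n)$ and trace $O(\rho_0^2n^{3/2})$.

For $l\ge1$, equations (8) and (9) and Lemma E.1 now show that the entries of $e^{(l)}$ and $\mathsf Je^{(l)}$ are $O(\gamma nL+L\rho_0\sqrt n)\le\sqrt n$. Furthermore,
$$\mathsf Zu^{(l)}=\zeta(w_t)-v-R(w_t)+\mathsf Je^{(l)},\qquad\mathsf Su^{(l)}=\zeta(-w_t)-v+R(w_t)+(I-\mathsf J)e^{(l)}.$$
Both vectors are at least $-v-O(\omega_t)$, and the first is at most $\tilde q_t+O(\omega_t)$. Finally, $\lambda\langle v,\phi(w_t)+e^{(l)}\rangle\le\lambda\,O(n^{3/2}L)=O(n)$. This completes the induction.

*The part $e_t''$.* Let $\mathcal I=\{i:\pi_i(q_t)>\sqrt n\}$, which is determined before the probes. Let $e''_t$ equal $-\xi_L$ on $\mathcal I$ and zero elsewhere. By (16) and Lemma E.1,
$$|e_{t,i}''|\le\kappa\sqrt{\pi_i(q_t)}\le\kappa\pi_i(q_t)\qquad(i\in\mathcal I).$$
The first two bounds in (14) follow from (6). For the third, take $q$ with $w\le\tilde q$. By (11),
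$$|\langle\mathsf Je_t'',w\rangle|\le\langle|e_t''|,\tilde q+v\rangle+\|e_t''\|\big(\|\sqrt m\|+\|R(w)\|\big)\le O(\kappa)\big(n+\|R(w)\|^2\big).$$

*The part $e'_t$.* By (8), $e'_t=e_t-e_t''$ consists of three kinds of terms:

- a bias of norm $8^{-L}O(nL)\le\kappa/2$;
- the restriction of $-\xi_L$ to the complement of $\mathcal I$;
- $L$ terms $\mathsf Q\xi_l$, where $\mathsf Q$ and $\mathsf J\mathsf Q$ have entries at most $2\gamma$ in absolute value, by (9).

Use (16) for the second kind and its trace bound for the third. Apart from the bias, each entry of $e_t'$ and of $\mathsf Je_t'$ is then a martingale sum with variance $O(L\rho_0^2\sqrt n)$ and increments $O(\rho_0^2)$. The same holds for $\langle\mathsf Je_t',w_t\rangle/(nL)$, because $w_t$ is chosen before the probes and $\|w_t\|_1\le nL$.

Lemma E.1 bounds one such sum by $O(L\rho_0n^{1/4})$, and the total over $t$ by $O(L\rho_0T)$. This proves (13). $\square$

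**Lemma C.4.** *Let $\bar G$ be the average of $G(w_t)$, and $\bar R$ the average of $R_t$. For all $w\in\mathcal W$,*
$$\bar G+\frac1{2T}\sum_{t=1}^T\|R(w_t)\|^2-\langle\bar R,w\rangle\le O(n/L).\tag{17}$$

*Proof.* Put $\Delta_t=c_t-c_{t-1}$, so that $\Delta_0=0$. Then
$$\hat R(w_t)+2c_{t-1}-c_{t-2}=R_t-\Delta_t+\Delta_{t-1}.$$
Sum (12), using the three-point identity for $D_\Psi$ and summation by parts:
$$\sum_{t=1}^T\langle R_t,w_t-w\rangle\le4\gamma\Psi(w)+\langle\Delta_T,w_T-w\rangle-\sum_{t=1}^T\Big[\langle\Delta_{t-1},w_t-w_{t-1}\rangle+2\gamma\|w_t-w_{t-1}\|_1^2\Big].$$
The first term on the right is $O(\kappa L^3n^{3/2})=O(nT/L)$. So is the second, since $\|c_t\|_\infty=O(\kappa L\sqrt n)$.

Split $\Delta_{t-1}$ into its model part, its $e'$ part and its $e''$ part.

- The map $\phi$ is coordinatewise 1-Lipschitz, so the model part has entries at most $\gamma\|w_{t-1}-w_{t-2}\|_1$. In total it contributes at most $\gamma\sum_t\|w_t-w_{t-1}\|_1^2$.
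- By (13), the $e'$ part contributes at most $2\kappa n^{1/4}\|w_t-w_{t-1}\|_1\le\gamma\|w_t-w_{t-1}\|_1^2+\kappa n$ per step.
- By (14) and $w_0=0$, the $e''$ part contributes at most $O(\kappa)\sum_{t=1}^T(n+\|R(w_t)\|^2)$ in total.

The squared movements cancel. On the left, (10) gives
$$\langle R_t,w_t\rangle=G(w_t)+\|R(w_t)\|^2-\langle\mathsf Je_t,w_t\rangle.$$
Bound the sum of the last terms by (13) and (14). Absorb the terms $O(\kappa)\|R(w_t)\|^2$ into the left side and divide by $T$. $\square$

**Proposition C.5.** *Given the channel of Lemma A.4, Algorithm 4 is safe and returns a candidate in $O(n^2L^{16}/\varepsilon^2)$ episodes.*

*Proof.* Safety follows from Lemmas A.4 and C.1–C.3.

*Duration.* Taking $w=0$ in (17) gives $\sum_{t\ge1}\|R(w_t)\|^2=O(nT)$. Also $\|R(0)\|^2=O(n)$. By (15), $\sum_t\omega_t^2=O(n^{3/2})$. The probes of step 2 therefore take
$$O\Big(L\sum_t\frac{nL^2\omega_t^2}{\varepsilon^2\rho_0^2\sqrt n}\Big)=O(n^2L^{15}/\varepsilon^2)$$
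episodes. Building the model takes $O(nL^2)$ probes of $O(nL^{14}/\varepsilon^2)$ episodes each. Exchanging the counts of one probe takes $O(nL)$ bits, so all messages together take $O(n^2L^6/\varepsilon^2)$ episodes.

*First part of (3).* Let $\bar\zeta_+$ and $\bar\zeta_-$ be the averages of $\zeta(w_t)$ and $\zeta(-w_t)$. Then
$$x:=v+\mathsf Z\bar u=\bar\zeta_+-\bar R,\qquad s:=v+\mathsf S\bar u=\bar\zeta_-+\bar R+\bar e .$$
In (17), take $w$ to be $-nL$ times the $i$th basis vector. Since $\bar G\ge-O(n)$, we get $\bar R_i\le O(1/L)$. Hence $x\ge\bar\zeta_+-O(1/L)v$. This is the first part of (3), with $z'=d\bar\zeta_+$.

*Second part of (3).* Fix $q\in\mathcal P$, and take $w=\theta\tilde q$ in (17), where $\theta=\min\{1,nL/\|\tilde q\|_1\}$. This gives
$$\theta\big(\bar G-\langle\bar R,\tilde q\rangle\big)\le O(n/L)+(1-\theta)O(n).$$
Whether or not $\theta=1$, it follows from (6) that
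$$\bar G-\langle\bar R,\tilde q\rangle\le O\big((n+\|\tilde q\|_1)/L\big)=O\big(\sigma(q)/(\tau L)\big).$$
Since $\mathsf Z\bar u\perp\mathsf S\bar u$, we have $\langle s,x\rangle=\|v\|^2+\langle v,\mathsf K_1\bar u\rangle=\bar G+\sum_im_i+\langle v,\bar e\rangle$. Using (13) and (14) for $\bar e$,
$$\langle s,x-\tilde q\rangle+\langle\bar\zeta_-,\tilde q\rangle=\sum_im_i+\bar G-\langle\bar R,\tilde q\rangle+\langle\bar e,v-\tilde q\rangle\le3n+O\Big(\frac{\sigma(q)}{\tau L}\Big).\tag{18}$$
Jensen's inequality gives $\bar\zeta_-\ge m/\bar\zeta_+$, so $\tau\langle\bar\zeta_-,\tilde q\rangle\ge\varepsilon\beta^m_{z'}(q)$.

It remains to bound the term $\chi$ in (7). Taking $q=z_0$ in (18) gives $\langle v,x-v\rangle=\langle s,x-v\rangle\le O(n)$. Together with $x\ge-v$, this yields $\langle v,|x|\rangle=O(n)$. Thus $\tau|\langle\chi,x-\tilde q\rangle|=O(\sigma(q)/L)$. Multiplying (18) by $\tau$ and using (7) proves (3). $\square$

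## D Proof of Theorem 5.1

We show by induction that three statements hold at the start of each phase:

- $z_0$ is an anchor, and the players agree on the mode;
- in independent mode, (4) holds;
- in linked mode, the channel of Lemma A.4 is available.

In phase 1, first-order optimality gives $\beta_{z_0}\le1$. Also $\sigma\ge7/2$ and $|\Phi(q-z_0,q'-z_0)|\le3$. So (2) and (4) hold, taking $C_1\ge1$.

Suppose the statements hold in phase $j$. By Lemma A.2, detection is safe and the players agree on its outcome. Proposition B.1 or C.5 safely produces a candidate, and Lemma A.3 gives the next anchor. If both detections succeeded, Lemma A.4 supplies the next channel. Otherwise Lemmas A.2 and A.3 give (4) for the next phase. Both properties are established afresh in each phase, so constants do not accumulate.

Write $L_j$ for the value of $L$ in phase $j$. Every profile in that phase has NE gap $O(H2^{-j})$, and the phase lasts between $4^j$ and $O(n^2L_j^{16}4^j)$ episodes. If episode $k$ lies in phase $j$, then $k\ge4^{j-1}$, so $L_j=O(\log(nk/\delta))$ once $C_0$ is fixed. Summing the phase lengths gives $k=O(n^2L_j^{16}4^j)$. Therefore
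$$2^{-j}=O\big(n\log^8(nk/\delta)/\sqrt k\big).$$
The total failure probability is at most $\sum_{j\ge1}\delta2^{-j}=\delta$. $\square$

## E Auxiliary Lemmas

**Lemma E.1** (Freedman, 1975; Tropp, 2011)**.** *Let $\Xi_t$ be martingale differences with $|\Xi_t|\le b$, summed up to a stopping time. Let $\mathcal V$ be the sum of their conditional variances. For fixed $\theta\in(0,1/b]$, with probability at least $1-2e^{-L}$,*
$$\Big|\sum_t\Xi_t\Big|\le\theta\mathcal V+L/\theta.$$
*In particular, if $\mathcal V\le s^2$ for a fixed $s$, the sum is $O(s\sqrt L+bL)$.*

*The latter bound also holds in operator norm for $D\times D$ matrices, with probability at least $1-2De^{-L}$. In that case the assumptions are that $\|\Xi_t\|\le b$, and that the conditional expectations of $\Xi_t\Xi_t^\top$ and of $\Xi_t^\top\Xi_t$ each sum to at most $s^2I$.*

**Lemma E.2** (Volumetric spanners; see Bhaskara et al., 2023)**.** *Every nonempty compact set in dimension at most $n$ contains points $u^1,\dots,u^{2n}$, not necessarily distinct, such that each of its points equals $\sum_sc_su^s$ with $\|c\|\le1$.*

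*Proof.* Work in the span of the set. Choose the points to maximize $\det\Sigma$, where $\Sigma=\sum_su^su^{s\top}$. Some $s$ has $u^{s\top}\Sigma^{-1}u^s\le1/2$. Replacing that point by $u$ multiplies the determinant by at least $(1+u^\top\Sigma^{-1}u)/2$. Hence $u^\top\Sigma^{-1}u\le1$, and we may take $c_s=u^{s\top}\Sigma^{-1}u$. $\square$
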